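\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rem}{\begin{remark}\rm}{\end{remark}}

\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Birkhoff thresholds for analyticity and smoothness of entropy
rate of hidden Markov processes on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Consider a finite hidden Markov process indexed by the $d$-ary tree, whose
transition matrix is strictly positive and has Birkhoff coefficient $\tau$.
We show that, in analytic families with a fixed pattern of zeros in the
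channel, the entropy rate is analytic if $d\tau<1$ and infinitely
differentiable if $d\tau^2\le1$. For $d\ge2$ neither bound on $\tau$ can be
relaxed. The example is a symmetric binary chain observed through a binary
symmetric channel with crossover probability $\eps$. For
$1/d\le\tau\le1/\sqrt d$ its entropy rate is smooth, but the Taylor series at
$\eps=1/2$ diverges. For $d\tau<1$, which includes ordinary hidden Markov
processes ($d=1$), we compute the radius of convergence at $\eps=1/2$ exactly.
\end{abstract}

A strictly positive matrix contracts the Hilbert metric by its Birkhoff
coefficient $\tau<1$. Han and Marcus~\cite{hm06} deduced from this that the
entropy rate of a hidden Markov process with positive transitions is analytic.
Han, Marcus and Peres~\cite{hmp} extended the contraction to a complex Hilbert
metric, and obtained lower estimates on the domain of analyticity. This note
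addresses two questions about these results. How much contraction does
analyticity require? And how large is the true domain in the example
of~\cite{hmp}?

The first question becomes quantitative when the contraction has to compete
with branching, so we index the process by the $d$-ary tree. In
Section~\ref{general} we prove that, for analytic families with strictly
positive transitions and a fixed pattern of zeros in the channel, the entropy
rate is analytic when $d\tau<1$ and $C^\infty$ when $d\tau^2\le1$.
Section~\ref{example} contains our main results, which show that both
thresholds are exact for $d\ge2$ (Corollary~\ref{sharp}). There we take the
symmetric binary example of~\cite{hmp} and place it on the tree. For $\tau>0$
and $d\tau^2\le1$, its entropy rate has at $\eps=1/2$ the Taylor series
$$
\log2-\sum_{k\ge2}(-1)^kc_k(1-2\eps)^{2k},\qquad c_k\ge0,
$$
and we prove the following.
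\begin{itemize}
\item If $d\tau<1$, the radius of convergence is given by an explicit formula.
For $d=1$ it is $(1-\tau)/(4\sqrt\tau)$. This gives upper and lower bounds on
the radius whose lower estimate is plotted in~\cite{hmp}.
\item If $d\tau=1$, then $c_k^{1/2k}\asymp(\log k)^{3/2}$.
\item If $1<d\tau<\sqrt d$, then $c_k^{1/2k}\asymp k^{\log(d\tau)/\log d}$.
\end{itemize}

For $d=1$, analyticity has since been extended to continuous alphabets and
state spaces~\cite{hm15,td}. The first terms of the expansion at $\eps=1/2$
were studied in~\cite{hm07,pf,or}, and radii of convergence in other regimes
were estimated numerically in~\cite{zkd,zdka}. For $d\ge2$, our example is
known as broadcasting with side information. Uniqueness of its belief
propagation fixed point was proved in~\cite{mx} for $d\tau<1$, by contraction,
and in~\cite{acgp} in a range that includes $d\tau^2<1$, the region below the
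Kesten--Stigum threshold. Thus nothing happens to that fixed point problem at
$d\tau=1$, where analyticity is lost. We know of no earlier result on
analyticity of the entropy of this model.

The singularity is of the kind found by Griffiths~\cite{gr} in diluted
ferromagnets; see~\cite{bm} for diluted trees. Here the rare regions that cause
it are subtrees on which all observations agree. The angle in our formula for
the radius is known: it marks the edge of the Lee--Yang zeros of the Ising
model on the tree~\cite{bm,chjr}. The difficulty is that the entropy averages
over all observations, and the singularities due to different observations
might cancel. The inequality $c_k\ge0$, in a form valid for every finite tree,
is what rules this out.

\section{Birkhoff Coefficient and Regularity of Entropy Rate}\label{general}

\subsection{Background}

Fix $d\ge1$. Let $T_n$ be the tree of height $n$, with root $o$, in which every
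vertex of depth less than $n$ has $d$ children. Let $\Delta$ be a strictly
positive $B\times B$ stochastic matrix with stationary row vector $\pi$. Its
Birkhoff coefficient is
$$
\tau=\tau(\Delta)=\frac{1-\sqrt{\phi(\Delta)}}{1+\sqrt{\phi(\Delta)}},\qquad
\phi(\Delta)=\min_{i,j,k,l}\frac{\Delta_{ik}\Delta_{jl}}{\Delta_{jk}\Delta_{il}}.
$$
The Markov chain $Y$ on the tree has $Y_o\sim\pi$, and the children of a vertex
in state $i$ choose their states independently from row $i$ of $\Delta$. Given
$Y$, the observations $Z_v$ are independent and take values in a finite
alphabet, with $p(Z_v=a\mid Y_v=i)=D_a(i,i)$. Here the $D_a$ are nonzero,
nonnegative diagonal matrices whose sum is the identity. We put
$\Delta_a=\Delta D_a$. When the $D_a$ have entries $0$ and $1$, $Z$ is a
function of $Y$ and $\Delta_a$ is the matrix so denoted in~\cite{hmp}.

By a {\em positive analytic family} we mean that $\Delta$ and the $D_a$ depend
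analytically on a parameter $\eps$ in an open subset $U$ of a Euclidean space,
that $\Delta$ is strictly positive on $U$, and that each entry of each $D_a$ is
either positive on $U$ or identically zero.

Let $H_n$ be the entropy of $(Z_v)_{v\in T_n}$, with $H_{-1}=0$. As
in~\cite{by}, the entropy rate is
$$
H(Z)=\lim_{n\to\infty}H_n/|T_n|.
$$
To see that it exists, put $h_n=H_n-dH_{n-1}$. Then $h_n$ is the conditional
entropy of $Z_o$ given the observations on the $d$ subtrees below $o$, minus the
relative entropy of the joint law of these $d$ blocks with respect to the
product of their laws. The first term decreases with $n$. The second increases,
and is at most $d\log B$ because the blocks are independent given $Y_o$. So
$h_n$ is bounded and convergent. Since $H_n=\sum_{m\le n}d^{n-m}h_m$, the ratio
$H_n/|T_n|$ is an average of $h_0,\dots,h_n$, and
\begin{equation}\label{rate}
H(Z)=\lim_n h_n\quad(d=1),\qquad
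H(Z)=\Big(1-\frac1d\Big)\sum_{n\ge0}d^{-n}h_n\quad(d\ge2).
\end{equation}

For $\xi\in\mathbb C^B$ let $\osc\xi=\max_{i,j}|\xi_i-\xi_j|$. This is the
complex Hilbert metric of~\cite{hmp} in logarithmic coordinates. We use its
contraction in the following form. If $D\ne0$ is a nonnegative diagonal matrix
and $Q$ is obtained by normalizing the rows of $\Delta D$ to have sum one, then
\begin{equation}\label{birkhoff}
\osc(Q\xi)\le\tau\osc\xi\qquad\mbox{for all }\xi\in\mathbb C^B.
\end{equation}
Indeed, Lemma~1.2 of~\cite{hmp} says that two probability vectors whose
coordinatewise ratios lie in $[a,A]$ have total variation distance at most
$(1-\sqrt{a/A})/(1+\sqrt{a/A})$. So any two rows of $Q$ are at distance at most
$\tau$, which gives (\ref{birkhoff}).

We work on a compact set of parameters. The letters $C$ and $c$ denote positive
constants that never depend on $n$. Choose $R>1$ such that all entries of
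$\Delta$ are at least $e^{1-R}$, and for $0<\theta\le1$ let
\begin{align*}
K&=\{\xi\in\mathbb R^B:\xi_1=0,\ \osc\xi\le R\},\\
\Omega&=\{\xi\in\mathbb C^B:\xi_1=0,\ \osc(\operatorname{Re}\xi)<R,\
\osc(\operatorname{Im}\xi)<\theta\}.
\end{align*}
Define $K_0$ like $K$, with $R-1$ in place of $R$. For each nonzero column
vector $v\ge0$ we have $\Delta v=te^\xi$ with $t>0$ and $\xi\in K_0$. We
identify a function $f$ on $K$ or $\Omega$ with the homogeneous function
$te^\xi\mapsto tf(\xi)$, and likewise in several variables. A {\em functional}
is a finite linear combination of values and derivatives of $f$ at points. It is
{\em null} if it vanishes whenever $f$ is a linear function of $v=te^\xi$. We
write $\|\cdot\|_j$ for the norm dual to that of $C^j(K)$, and
$\|\cdot\|_\Omega$ for the norm dual to the supremum norm on bounded holomorphic
functions on $\Omega$. Applying functionals one at a time gives
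\begin{equation}\label{tensor}
|(\nu_1\otimes\cdots\otimes\nu_d)(G)|\le
\|G\|_{C^{j_1+\cdots+j_d}(K^d)}\prod_i\|\nu_i\|_{j_i},
\end{equation}
and the same inequality with $\sup_{\Omega^d}|G|$ and $\|\nu_i\|_\Omega$ when
$G$ is holomorphic.

Let $\odot$ denote the coordinatewise product, and put
$$
F_a(v_1,\dots,v_d)=\Delta_a(v_1\odot\cdots\odot v_d),\qquad
\Gamma f=\sum_af\circ F_a .
$$
For a configuration $z$ on $T_n$, let $v_z(i)$ be the probability of observing
$z$ given that an extra parent of the root is in state $i$. Then
$p(z)=\pi v_z$ and $\sum_zv_z=\one$. The functional $\mu_n(f)=\sum_zf(v_z)$ is a
probability measure on $K_0$. Starting from $\mu_{-1}(f)=f(\one)$, we have
\begin{equation}\label{recursion}
\mu_n(f)=\mu_{n-1}^{\otimes d}(\Gamma f),\qquad
h_n=\mu_{n-1}^{\otimes d}(G_0),\qquad
G_0=-\sum_a\pi F_a\log\frac{\pi F_a}{\prod_j\pi v_j}.
\end{equation}
The linearization of the first recursion, at a real parameter, is
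$$
(\cL_n\nu)(f)=d\,\big(\nu\otimes\mu_{n-1}^{\otimes(d-1)}\big)(\Gamma f).
$$
It maps null functionals to null functionals.

\subsection{Sufficient Conditions for Analyticity and Smoothness}

In~\cite{hmp}, the contraction is played against the sum of the absolute values
of the complexified probabilities. On a tree that sum can grow exponentially in
$|T_n|$, while the contraction is only exponential in $n$. We therefore perturb
the recursion (\ref{recursion}) instead. Three lemmas are needed.

\begin{lem}\label{invariant}
Suppose that $d\tau<1$ at $\eps_0$. There are $\theta,r>0$ such that, for
complex $\eps$ with $|\eps-\eps_0|<r$ and all $\xi^1,\dots,\xi^d\in\Omega$,
$$
F_a^\eps(e^{\xi^1},\dots,e^{\xi^d})=te^\xi\quad\mbox{with }\xi\in\Omega,\
0<|t|\le C,
$$
and such that $G_0$ is bounded and holomorphic in $(\eps,\xi^1,\dots,\xi^d)$ on
this set.
\end{lem}

\begin{proof}
Write $\sum_j\xi^j=\alpha+\ii\beta$, so that $\beta_1=0$ and
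$\osc\beta<d\theta$. Let $Q$ be the row normalization of
$\Delta_a^{\eps_0}\diag(e^\alpha)$. Each entry of $\Delta_a^\eps$ is $1+O(r)$
times the corresponding entry of $\Delta_a^{\eps_0}$. Hence
$$
(\Delta_a^\eps e^{\alpha+\ii\beta})_i
=(\Delta_a^{\eps_0}e^\alpha)_i\big((Qe^{\ii\beta})_i+O(r)\big)
=(\Delta_a^{\eps_0}e^\alpha)_i\exp\big(\ii(Q\beta)_i+O(\theta^2+r)\big).
$$
By (\ref{birkhoff}),
$\osc(\operatorname{Im}\xi)\le d\tau\theta+C(\theta^2+r)$, and
$\osc(\operatorname{Re}\xi)\le R-1+C(\theta^2+r)$. Choose $\theta$ small and
then $r$ small. Finally, $\pi^\eps$ is analytic and positive at $\eps_0$. So the
numbers $\pi^\eps F_a^\eps$ and $\pi^\eps e^{\xi^j}$ have arguments
$O(\theta+r)$ and moduli bounded away from $0$ and $\infty$. This gives the
assertion about $G_0$.
\end{proof}

On null functionals, the contraction acts twice.

\begin{lem}\label{twice}
Let $\|\cdot\|$ be $\|\cdot\|_j$ for a fixed $j\ge2$ or, at $\eps_0$ in the
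setting of Lemma~\ref{invariant}, $\|\cdot\|_\Omega$. For all null $\nu$ and all
$m,k\ge0$,
$$
\|\cL_{m+k}\cdots\cL_{m+1}\nu\|\le C(d\tau^2)^k\|\nu\|\qquad\mbox{if }k\ge k_0,
$$
and the left side is at most $C\|\nu\|$ if $k<k_0$. Here $C$ and $k_0$ do not
depend on $m,k,\nu$.
\end{lem}

\begin{proof}
The $\cL_n$ are uniformly bounded by (\ref{tensor}), so only large $k$ need be
considered. By definition,
$$
(\cL_{m+k}\cdots\cL_{m+1}\nu)(f)=d^k\sum_A\nu(f\circ A),
$$
where $A$ runs over a finite list of products
$\Delta D^{(k)}\cdots\Delta D^{(1)}$ with nonzero, nonnegative diagonal
$D^{(i)}$. The sum of this list is $\Delta^k$. So if we write $A\one=t_Ae^\beta$
with $\beta\in K_0$, then $\sum_At_A=1$. It suffices to show that, for $f$ of
norm one, $f\circ A$ differs from a linear function by a function of norm at
most $Ct_A\tau^{2k}$.

Normalizing rows one factor at a time gives $A=\diag(A\one)Q$, where $Q$ is a
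product of $k$ stochastic matrices that satisfy (\ref{birkhoff}). Put
$l(v)=(Qv)_1$ and $w(v)=Qv/l(v)-\one$. Both $l$ and $lw$ are linear. For
$v=e^\xi$ with $|\operatorname{Re}\xi_i|\le R+1$ and
$|\operatorname{Im}\xi_i|\le1$, we have $\operatorname{Re}l(v)\ge c$, and
therefore $|w(v)|\le C\tau^k$. By Cauchy's estimates, the derivatives of
$\xi\mapsto w(e^\xi)$ of any fixed order are also $O(\tau^k)$ on $K$. Now
$$
f(Av)=t_A\,l(v)\,g(w(v)),\qquad g(w)=f\big(e^\beta\odot(\one+w)\big).
$$
The function $g$ is defined on a fixed ball about $0$ in $\{w_1=0\}$, with
bounded derivatives up to order $j$ (up to order $2$ in the holomorphic case).
This ball contains $w(v)$ once $k\ge k_0$. Replacing $g$ by
$\tilde g(w)=g(w)-g(0)-g'(0)w$ changes $f\circ A$ by a linear function. We have
$\tilde g(w)=O(|w|^2)$, which settles the holomorphic case. In the $C^j$ case,
each term in a derivative of $\tilde g\circ w$ is an $i$-th derivative of
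$\tilde g$ multiplied by $i$ derivatives of $w$. This is $O(\tau^{2k})$ for
$i\ge2$, and also for $i=1$ because $\tilde g'(w)=O(|w|)$.
\end{proof}

\begin{lem}\label{derivatives}
Suppose that $\Lambda>1$ and that $d\tau^2\le\Lambda$ on a compact subset of
$U$. On that set, every partial derivative with respect to $\eps$ satisfies
$|\partial^\alpha h_n|\le C_\alpha\Lambda^{n|\alpha|}$.
\end{lem}

\begin{proof}
We use only that $G_0$ has bounded derivatives of every order and that
\begin{equation}\label{loss}
\|\partial^\alpha\Gamma f\|_{C^j(K^d)}\le
C_{\alpha,j}\|f\|_{C^{j+2|\alpha|}(K)}.
\end{equation}
(The factor $2$ is wasteful here, but will be needed in Theorem~\ref{rough}.)
By (\ref{tensor}) and (\ref{recursion}), it is enough to prove
$\|\partial^\alpha\mu_n\|_{2|\alpha|}\le C_\alpha\Lambda^{n|\alpha|}$. This is
clear for $\alpha=0$, and we proceed by induction on $|\alpha|$. For
$\alpha\neq0$ the functional $\partial^\alpha\mu_n$ is null, since
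$\sum_zv_z=\one$ for all $\eps$. Leibniz's rule gives
$\partial^\alpha\mu_n=\cL_n\partial^\alpha\mu_{n-1}+\rho_n$, where $\rho_n$ is
null and $\rho_n(f)$ is a sum of boundedly many terms
$$
(\partial^{\alpha_1}\mu_{n-1}\otimes\cdots\otimes\partial^{\alpha_d}\mu_{n-1})
(\partial^{\alpha_0}\Gamma f),\qquad
\alpha_0+\cdots+\alpha_d=\alpha,\quad\alpha_1,\dots,\alpha_d\ne\alpha.
$$
Thus $\|\rho_n\|_{2|\alpha|}$ is at most $C$ if $|\alpha|=1$, and at most
$C\Lambda^{n|\alpha|}$ if $|\alpha|\ge2$. In both cases Lemma~\ref{twice} yields
$$
\|\partial^\alpha\mu_n\|_{2|\alpha|}\le
C\sum_{m=0}^n\Lambda^{n-m}\|\rho_m\|_{2|\alpha|}\le
C_\alpha\Lambda^{n|\alpha|}.
$$
\end{proof}

\begin{thm}\label{sufficient}
Consider a positive analytic family on the $d$-ary tree.
\begin{enumerate}
\item[(a)] If $d\tau<1$ at $\eps_0$, then $H(Z)$ is real analytic at $\eps_0$.
\item[(b)] If $d\tau^2\le1$ throughout $U$, then $H(Z)$ is $C^\infty$ on $U$,
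and each derivative of $H_n/|T_n|$ converges to the corresponding derivative of
$H(Z)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma~\ref{invariant}, the recursion defines $\mu_n^\eps$ for complex
$\eps$ near $\eps_0$, as a combination of point masses in $\Omega$. The identity
$\sum_zv_z=\one$ persists by analytic continuation, so
$\nu_n=\mu_n^\eps-\mu_n^{\eps_0}$ is null. Write
$\nu_n=\cL_n\nu_{n-1}+\rho_n$, with $\cL_n$ taken at $\eps_0$ and $\nu_{-1}=0$.
Then $\rho_n$ is null. The Schwarz lemma gives
$|\Gamma^\eps f-\Gamma^{\eps_0}f|\le C|\eps-\eps_0|\sup|f|$. Expanding
$(\mu_{n-1}^{\eps_0}+\nu_{n-1})^{\otimes d}$, we obtain
$$
\|\rho_n\|_\Omega\le C\big(|\eps-\eps_0|+\|\nu_{n-1}\|_\Omega^2\big)
\qquad\mbox{if }\|\nu_{n-1}\|_\Omega\le1.
$$
Since $d\tau^2<1$, Lemma~\ref{twice} provides $C_1\ge1$ such that
$$
\|\nu_n\|_\Omega\le C_1\Big(|\eps-\eps_0|+\max_{m<n}\|\nu_m\|_\Omega^2\Big)
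$$
as long as the maximum is at most one. If $|\eps-\eps_0|\le1/(4C_1^2)$,
induction gives $\|\nu_n\|_\Omega\le2C_1|\eps-\eps_0|\le1$ for all $n$. By
(\ref{recursion}), the $h_n$ are holomorphic and uniformly bounded on a fixed
complex neighbourhood of $\eps_0$. So are their averages $H_n/|T_n|$. These
converge at real points, and hence locally uniformly by Montel's theorem.

(b) For $d=1$ this follows from the proof of (a). For $d\ge2$ and a given order
$j$, apply Lemma~\ref{derivatives} with $1<\Lambda<d^{1/j}$. The series in
(\ref{rate}) then converges locally in $C^j$, and $H_n/|T_n|$ is its $n$-th
partial sum multiplied by a constant that tends to one.
\end{proof}

\section{Example for Sharpness}\label{example}

From now on $Y_v,Z_v\in\{\pm1\}$. A child has the state of its parent with
probability $p\in(1/2,1)$, and $Z_v\ne Y_v$ with probability $\eps\in(0,1)$. For
fixed $p$ this is a positive analytic family in $\eps$, with
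$$
\tau=2p-1.
$$
The case $p<1/2$ reduces to this one by reversing the signs on odd levels.

\subsection{Signs of the Taylor Coefficients}

We substitute
$$
1-2\eps=\ii x.
$$
For power series, $f\preceq g$ means that $g-f$ has nonnegative coefficients,
and $[x^k]f$ is the coefficient of $x^k$. For any finite rooted tree $T$ and
$z\in\{\pm1\}^T$, define $L_T$ and $u_T$ by
$$
p(z\mid Y_o=y)=2^{-|T|}L_T\,(1+\ii yu_T),\qquad y=\pm1.
$$
Thus $p(z)=2^{-|T|}L_T$. The one-vertex tree $T_0$ has $L=1$ and $u=xz_o$. Let
$T*T'$ be obtained by making the root of $T'$ a new child of the root of $T$.
Write $L,u$ and $L',u'$ for the quantities attached to $T$ and $T'$. Expanding
$L(1+\ii yu)\cdot L'(1+\ii\tau yu')$ gives
\begin{equation}\label{glue}
L_{T*T'}=LL'(1-\tau uu'),\qquad u_{T*T'}=\frac{u+\tau u'}{1-\tau uu'}.
\end{equation}
So $L_T$ is a real polynomial in $x$ with constant term one, and $u_T$ is a
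power series in the variables $xz_v$ with nonnegative coefficients. In these
variables $L_T$ is even and $u_T$ is odd. The tree $T_n$ is built from $T_0$ by
attaching $d$ copies of $T_{n-1}$ in turn. We call the trees that occur along
the way, including $T_0$ and $T_n$, the {\em stages} of $T_n$.

Let $\E$ denote the average over {\em uniformly distributed} $z$, and put
$$
M_j(T)=\E[L_Tu_T^j],\qquad
V(T)=\E[L_T\log L_T]=|T|\log2-H\big((Z_v)_{v\in T}\big).
$$
These are even power series in $x$. We have $M_0=1$, $M_j=O(x^j)$, and $M_j=0$
for odd $j$.

\begin{lem}\label{signs}
For every finite rooted tree, $M_j(T)\succeq0$ and $V(T)\succeq0$. Moreover,
\begin{equation}\label{Vglue}
V(T*T')=V(T)+V(T')+\sum_{j\ge2}\frac{\tau^j}{j(j-1)}M_j(T)M_j(T').
\end{equation}
\end{lem}

\begin{proof}
For even $j\ge2$ we have $M_j(T_0)=x^j$, and by (\ref{glue}),
\begin{equation}\label{Mglue}
M_j(T*T')=\E\big[LL'(u+\tau u')^j(1-\tau uu')^{1-j}\big].
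\end{equation}
Expand in powers of $u$ and $u'$. Under $\E$ the pairs $(L,u)$ and $(L',u')$ are
independent, so the right side is a combination of the products
$M_a(T)M_b(T')$ with nonnegative coefficients. Hence $M_j\succeq0$ by induction.
Formula (\ref{Vglue}) follows from (\ref{glue}), from $M_0=1$ and $M_1=0$, and
from
$$
(1-w)\log(1-w)=-w+\sum_{j\ge2}\frac{w^j}{j(j-1)}.
$$
Since $V(T_0)=0$, it gives $V\succeq0$.
\end{proof}

In particular, $I_n=\log2-h_n$ has nonnegative coefficients. Indeed $I_0=0$, and
for $n\ge1$, $I_n=V(T_n)-dV(T_{n-1})$ is a sum of $d$ series of the kind
appearing last in (\ref{Vglue}).

When $d\tau^2\le1$, Theorem~\ref{sufficient}(b) shows that the Taylor series of
$\log2-H(Z)$ at $\eps=1/2$ is
$$
\sum_{k\ge2}c_kx^{2k}=\sum_{k\ge2}(-1)^kc_k(1-2\eps)^{2k},\qquad
c_k=\lim_{n\to\infty}\frac{[x^{2k}]V(T_n)}{|T_n|}\ge0 .
$$
Every finite tree $T_n$ gives a lower bound on these coefficients:
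\begin{equation}\label{finite}
c_k\ge\frac{[x^{2k}]V(T_n)}{2|T_n|}.
\end{equation}
For $d\ge2$, this follows by keeping the terms $0,\dots,n$ in
$c_k=(1-1/d)\sum_md^{-m}[x^{2k}]I_m$. For $d=1$, cut a long path into copies of
$T_n$ and use (\ref{Vglue}), noting that $V$ does not depend on the choice of
root.

\subsection{Radius of Convergence when $d\tau<1$}

We use Pringsheim's theorem: if a power series with nonnegative coefficients has
a finite positive radius of convergence, then that radius is a singular point.
Let $\cR(\eps_0)$ be the radius of convergence of the Taylor series of $H(Z)$,
as a function of $\eps$, at $\eps_0$.

\begin{thm}\label{radius}
Let $d\ge1$ and $d\tau<1$. Put
$$
t=\sqrt{\frac{1-d\tau}{\tau(d-\tau)}},\qquad
\alpha_*=\arctan t-d\arctan(\tau t).
$$
Then $\cR(1/2)=\frac12\tan\alpha_*$, the points $1/2\pm\ii\cR(1/2)$ are
singular, and $\sum_kc_k(\tan\alpha_*)^{2k}\le\log2$. For every
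$\eps_0\in(0,1)$,
\begin{equation}\label{twosided}
\cR(1/2)-|\eps_0-1/2|\le\cR(\eps_0)\le\sqrt{\cR(1/2)^2+(\eps_0-1/2)^2}.
\end{equation}
\end{thm}

\begin{proof}
Let $g(\varphi)=\arctan(\tau\tan\varphi)$ on $[0,\pi/2)$. Its derivative
increases from $\tau$ to $1/\tau$, and equals $1/d$ at $\varphi_*=\arctan t$. So
$\alpha_*$ is the maximum of $\varphi-dg(\varphi)$, and
$0<\alpha_*<\varphi_*$.

Take $x=\tan\alpha$ with $0\le\alpha<\pi/2$. Define angles by
$\varphi(T_0)=\alpha$ and $\varphi(T*T')=\varphi(T)+g(\varphi(T'))$, for as long
as they stay below $\pi/2$. The second formula in (\ref{glue}) is the addition
law of the tangent. By induction, while the angles are below $\pi/2$ we have
$L_T>0$ and $|u_T|\le\tan\varphi(T)$ for all $z$, with $u_T=\tan\varphi(T)$ at
$z\equiv1$. At the first stage whose angle is at least $\pi/2$, we have
$L_T\le0$ at $z\equiv1$. Note that
$\varphi(T_n)=\alpha+dg(\varphi(T_{n-1}))$.

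If $\alpha\le\alpha_*$, all angles are at most $\varphi_*$. So $V(T_n)$ is
analytic at every point of $[0,\tan\alpha_*]$, and by Pringsheim's theorem it is
the sum of its series there. On this interval the numbers $2^{-|T_n|}L_{T_n}$
are positive and sum to one, although $\eps$ is not real. Hence
$V(T_n)\le|T_n|\log2$. Fatou's lemma now gives
$\sum_kc_k(\tan\alpha_*)^{2k}\le\log2$.

If $\alpha>\alpha_*$, then
$\varphi(T_n)\ge\varphi(T_{n-1})+\alpha-\alpha_*$, so the angle reaches $\pi/2$
at some stage $T$ of some $T_n$. Let $x_0\le\tan\alpha$ be the least positive
zero of any of the polynomials $L_T(z)$, and let $m_z\ge0$ be its multiplicity
in $L_T(z)$. Just to the left of $x_0$,
$$
V(T)=\E[m_zL_T]\,\log(x_0-x)+(\mbox{a function analytic at }x_0).
$$
The polynomial $\E[m_zL_T]$ is positive at $0$, so it is not identically zero,
and $V(T)$ is singular at $x_0$. Since $V(T_n)\succeq V(T)\succeq0$,
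(\ref{finite}) shows that $\sum c_kx^{2k}$ has radius at most $\tan\alpha$. Its
radius is therefore $\tan\alpha_*$, and $x=\pm\tan\alpha_*$ are singular points.

By Theorem~\ref{sufficient}(a), $H(Z)$ is analytic on $(0,1)$, so it agrees with
each of its Taylor series wherever the open disc of convergence meets $(0,1)$.
This gives the first inequality in (\ref{twosided}). If the second failed, the
disc about $\eps_0$ would contain both $1/2$ and $1/2+\ii\cR(1/2)$. The series at
$\eps_0$ would then continue the series at $1/2$ through a singular point.
\end{proof}

\begin{rem}
For an ordinary hidden Markov process, $d=1$, the formula becomes
$$
\cR(1/2)=\frac{1-\tau}{4\sqrt\tau}=\frac{1-p}{2\sqrt{2p-1}}.
$$
Figure~1 of~\cite{hmp} shows a lower estimate of $\cR(0.4)$, which condition
($2'''$) of that paper keeps below $0.2$. By (\ref{twosided}), the true value
lies in $[0.347,0.459]$ for $p=0.6$ and in $[1.63,1.74]$ for $p=0.51$. It is
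asymptotic to $1/(4\sqrt{2p-1})$ as $p\downarrow1/2$.

The theorem also gives an explicit rate of convergence whenever $d\tau<1$. For
$\eps\in(0,1)$ with $|\eps-1/2|<\cR(1/2)$, the Taylor polynomial of degree $2k$
has error at most $\big(|\eps-1/2|/\cR(1/2)\big)^{2k+2}\log2$.
\end{rem}

\subsection{Divergence when $d\tau\ge1$}

In this subsection $d\ge2$ and $1/d\le\tau\le1/\sqrt d$. Put
$$
\gamma=\frac{\log(d\tau)}{\log d}\in[0,1/2],\qquad
\omega(k)=\begin{cases}(\log 2k)^{3/2}&\mbox{if }\gamma=0,\\
k^\gamma&\mbox{if }\gamma>0.\end{cases}
$$
Constants may depend on $d$ and $\tau$, and $|v|$ is the depth of the vertex
$v$.

We first remove the weight $L_T$ from $M_j(T)$, by comparison with two simpler
recursions. Define power series $u^-_T$, and $S_v$ for $v\in T_n$, by
$$
u^-_{T_0}=xz_o,\qquad
u^-_{T*T'}=(u^-_T+\tau u^-_{T'})\big(1+\tfrac12\tau u^-_Tu^-_{T'}\big),
$$
$$
S_v=xz_v+\tau\sum_{w\text{ child of }v}\tan S_w .
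$$
They are odd in the variables $xz_v$ and have nonnegative coefficients.

\begin{lem}\label{compare}
For every stage $T$ of $T_n$ and every $j\ge0$,
$$
\E(u_T^-)^j\preceq M_j(T)\preceq\E(\tan S_o)^j .
$$
\end{lem}

\begin{proof}
Only even $j\ge2$ need be considered. For these,
$$
(1+w/2)^j\preceq(1-w)^{-j/2}\preceq(1-w)^{1-j}\preceq(1-w)^{-j}.
$$
So (\ref{Mglue}) and induction give
$\E(u_T^-)^j\preceq M_j(T)\preceq\E u_T^j$. Next compare series in the variables
$xz_v$. We have $xz_o\preceq\tan(xz_o)$. If $u\preceq\tan A$ and
$u'\preceq\tan A'$ with $A,A'\succeq0$, then
$\tau u'\preceq\tan(\tau\tan A')$, and the addition law gives
$u_{T*T'}\preceq\tan(A+\tau\tan A')$. Hence $u_T\preceq\tan S_o$. Taking $j$-th
powers and applying $\E$ preserves this, since every monomial in $z$ has mean
$0$ or $1$.
\end{proof}

\begin{lem}\label{lower}
For all large $k$, $c_k^{1/2k}\ge c\,\omega(k)$.
\end{lem}

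\begin{proof}
Write $u^-_{T_n}=\sum_rx^rU_r(z)$, and let $a_r(n)$ be the value of $U_r$ at
$z\equiv1$. The recursion shows that, at $z\equiv1$,
\begin{equation}\label{cubic}
u^-_{T_n}\succeq x+d\tau\,u^-_{T_{n-1}}+\tau^3(u^-_{T_{n-1}})^3 ;
\end{equation}
the cubic term arises when the second copy of $T_{n-1}$ is attached. In
particular $a_1(n)\ge\sum_{l=0}^n(d\tau)^l$, and $a_r(n)$ is nondecreasing in
$n$.

Let $n$ be maximal with $|T_n|\le k$, and let $N$ be the even member of
$\{k-1,k\}$. For an odd integer $r$, put $j=2\lfloor N/(2r)\rfloor$ and
$J=j+(N-jr)$. Then $J$ is even and $2\le J\le N$. The coefficient
$[x^N]\E(u^-_{T_n})^J$ is a sum of nonnegative terms, one of which is
$\E[U_r^jU_1^{N-jr}]$. Both exponents are even, so we may keep only $z\equiv1$.
By Lemma~\ref{compare},
$$
[x^N]M_J(T_n)\ge2^{-k}a_r(n)^j .
$$
The terms $u'^J$ and $u^2u'^J$ in (\ref{Mglue}) give
$M_J(T_0*T_n)\succeq\tau^J(1+x^2)M_J(T_n)$. Applying (\ref{Vglue}) to
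$(T_0*T_n)*T_n$, we get
\begin{equation}\label{square}
V(T_{n+1})\succeq I_{n+1}\succeq J^{-2}\tau^{2J}(1+x^2)M_J(T_n)^2 .
\end{equation}
Since $2k\in\{2N,2N+2\}$ and $|T_{n+1}|\le dk+1$, (\ref{finite}) now yields
\begin{equation}\label{cklower}
c_k^{1/2k}\ge c\,a_r(n)^{j/k},
\end{equation}
with $c$ independent of $k$ and $r$.

If $\gamma>0$, take $r=1$. Then $j\ge k-1$ and
$a_1(n)\ge(d\tau)^n\ge ck^\gamma$, which proves the lemma in this case.

If $\gamma=0$, then (\ref{cubic}) gives
$a_{3r}(m)\ge a_{3r}(m-1)+\tau^3a_r(m-1)^3$ for all $r$ and $m\ge1$. Choose
$r=3^s$ with $\log n\le r<3\log n$. For large $k$ we have $2^{s+1}\le n$, so
$n_i=\lfloor n2^{-i-1}\rfloor\ge n2^{-i-2}$ for $0\le i\le s$. The numbers
$A_i=a_{3^i}(n_0+\cdots+n_i)$ satisfy $A_0\ge n_0$ and
$A_i\ge\tau^3n_iA_{i-1}^3$. Therefore
$$
\frac{\log a_r(n)}r\ge\frac{\log A_s}{3^s}
\ge\sum_{i=0}^s3^{-i}\log(\tau^3n2^{-i-2})
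\ge\Big(\frac32-\frac1{2r}\Big)\log n-C .
$$
Thus $a_r(n)\ge(cn^{3/2})^r$. Since $n\asymp\log k$ and $k-1-2r\le jr\le k$, the
lemma follows from (\ref{cklower}).
\end{proof}

For the matching upper bound we need moments of sums over the tree. In the rest
of this subsection $\|\cdot\|_q$ is the $L^q$ norm. We use the following result
of Lata{\l}a~\cite[Corollary~2]{la}. If $W_1,\dots,W_m$ are i.i.d.\ and
symmetric and $q\ge2$, then, with a universal constant $C$,
\begin{equation}\label{latala}
\Big\|\sum_{i=1}^mW_i\Big\|_q\le C\sup\Big\{\frac qs\Big(\frac mq\Big)^{1/s}
\|W_1\|_s:\ \max(2,q/m)\le s\le q\Big\}.
\end{equation}

\begin{lem}\label{sums}
Let $\gamma<1/2$ and $q\ge2$. Let $X=\sum_{v\in T_n}\tau^{|v|}W_v$, where on
each level the $W_v$ are i.i.d.\ and symmetric.
\begin{enumerate}
\item[(a)] $\|X\|_q\le\sigma(q)\max_v\|W_v\|_q$, where $\sigma(q)=C\log2q$ if
$\gamma=0$ and $\sigma(q)=Cq^\gamma$ if $\gamma>0$.
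\item[(b)] If $\gamma<\beta\le1/2$ and $\|W_v\|_s\le A(s/q)^\beta$ for all $v$
and all $2\le s\le q$, then $\|X\|_q\le C_\beta A$.
\end{enumerate}
\end{lem}

\begin{proof}
Level $l$ has $m=d^l$ vertices and weight $\tau^l=m^{\gamma-1}$. By the
inequalities of Minkowski and Khintchine, the sum of the $W_v$ over this level
has norm at most $\min(m,\sqrt{qm})\max_v\|W_v\|_q$. Summing separately over the
levels with $m\le q$ and $m>q$ gives (a).

For (b), note that $(q/s)^{1-\beta}(m/q)^{1/s}\le m^{1-\beta}$ in the range of
(\ref{latala}). If $m\le q$ this holds because $q/s\le m$, and if $m>q$ because
$1/s\le1-\beta$. So level $l$ contributes at most $CAd^{l(\gamma-\beta)}$, which
is summable.
\end{proof}

\begin{thm}\label{diverge}
Let $d\ge2$ and $1/d\le\tau\le1/\sqrt d$. Then $H(Z)$ is a $C^\infty$ function
of $\eps\in(0,1)$, and its Taylor series at $\eps=1/2$ has radius of convergence
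zero. If moreover $\tau<1/\sqrt d$, then as $k\to\infty$,
$$
c_k^{1/2k}\asymp\begin{cases}(\log k)^{3/2}&\mbox{if }d\tau=1,\\
k^{\log(d\tau)/\log d}&\mbox{if }d\tau>1.\end{cases}
$$
\end{thm}

\begin{proof}
In view of Theorem~\ref{sufficient}(b) and Lemma~\ref{lower}, it remains to
bound $c_k$ from above when $\gamma<1/2$. Let $\psi(w)=\tan w-w$. This series
has nonnegative coefficients and starts with $w^3/3$. Unwinding the definition
of $S_o$ gives
\begin{equation}\label{unwind}
S_o=x\sum_{v\in T_n}\tau^{|v|}z_v+\sum_{v\ne o}\tau^{|v|}\psi(S_v).
\end{equation}
Write $S_v=\sum_rx^rS_{v,r}$, where only odd $r$ occur. For a large constant
$C_0$, let $b(x)=\sum_{r\ge1}b_rx^r$ solve $b=C_0(x+\psi(b))$. It has
nonnegative coefficients, and it converges near $0$ by the implicit function
theorem. We claim that, for all $n$, $v$, $r$ and $q\ge2$,
\begin{equation}\label{claim}
\|S_{v,r}\|_q\le\begin{cases}b_r(\log2rq)^{(3r-1)/2}&\mbox{if }\gamma=0,\\
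b_r(rq)^{\gamma r}&\mbox{if }\gamma>0.\end{cases}
\end{equation}

We use induction on $r$. Since $n$ is arbitrary, it suffices to treat $v=o$. For
$r=1$, apply Lemma~\ref{sums}(a) with $W_v=z_v$. For $r\ge3$, (\ref{unwind})
says that $S_{o,r}=\sum_v\tau^{|v|}W_v$, with $W_o=0$ and
$W_v=[x^r]\psi(S_v)$ for $v\ne o$. On each level these variables are i.i.d.\ and
symmetric. Each $W_v$ is a nonnegative combination of products
$S_{v,r_1}\cdots S_{v,r_l}$ with $l\ge3$ and $\sum r_i=r$. Apply H\"older's
inequality with exponents $sr/r_i$, and the induction hypothesis. As
$[x^r]\psi(b)=b_r/C_0$, we obtain for all $s\ge2$
$$
\|W_v\|_s\le\frac{b_r}{C_0}(\log2rs)^{(3r-3)/2}\quad(\gamma=0),\qquad
\|W_v\|_s\le\frac{b_r}{C_0}(rs)^{\gamma r}\quad(\gamma>0).
$$
If $\gamma=0$, apply Lemma~\ref{sums}(a). If $\gamma>0$, apply
Lemma~\ref{sums}(b) with $\beta=\min(3\gamma,1/2)\le\gamma r$ and
$A=b_r(rq)^{\gamma r}/C_0$. The constants in that lemma do not depend on $r$, so
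(\ref{claim}) follows once $C_0$ exceeds them.

Now expand $[x^N](\tan S_o)^j$ into products of the $S_{o,r_i}$ with
$\sum r_i=N$. Bound the $L^2$ norm of each product by H\"older's inequality with
exponents $2N/r_i$. By (\ref{claim}) and Lemma~\ref{compare}, every stage $T$
satisfies
$$
[x^N]M_j(T)\le\omega(2N)^N\,[x^N](\tan b(x))^j .
$$
Since $\omega$ is increasing, (\ref{Vglue}) gives, uniformly in $n$,
$$
[x^{2k}]I_n\le d\,\omega(4k)^{2k}\,[x^{2k}]\sum_{j\ge2}(\tan b(x))^{2j}
\le(C\omega(k))^{2k}.
$$
The last step holds because the sum is analytic near $0$. Finally, $c_k$ is an
average of the numbers $[x^{2k}]I_n$.
\end{proof}

\subsection{Loss of Smoothness and Exactness of the Thresholds}

Smoothness fails at values of $\tau$ arbitrarily close to $1/\sqrt d$. The
mechanism resembles that of the transitions of continuous order found
in~\cite{mz} for the Ising free energy on a tree, with $d\tau^2$ in place of
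$d\tau$.

\begin{thm}\label{rough}
Let $d\ge2$, let $\ell\ge2$ be even, and suppose that $d\tau^2=d^{1/\ell}$. Then
$H(Z)$ is not of class $C^{2\ell}$ on any neighbourhood of $\eps=1/2$.
\end{thm}

\begin{proof}
Put $\Lambda=d^{1/\ell}$, $\eta=1-2\eps$ and $s=\eta^2=-x^2$. For an even
function $f$ of $\eta$,
$$
\frac{df}{ds}=\frac12\int_0^1f''(t\eta)\,dt,
$$
which is again even. So an even $C^{2j}$ function of $\eta$ is a $C^j$ function
of $s\ge0$, with a corresponding bound on the derivatives~\cite{wh}. Changing
the sign of $\eta$ interchanges the two matrices $\Delta_a$, so $\Gamma f$ and
$G_0$ are even. Thus (\ref{loss}) holds for derivatives in $s$, and the proof of
Lemma~\ref{derivatives} gives
$$
|I_n^{(j)}(s)|\le C_j\Lambda^{nj},\qquad0\le s\le1/4,
$$
where $I_n$ is now regarded as a function of $s$. On the other hand, by
Jensen's inequality,
$$
[x^\ell]M_\ell(T_n)=\E\Big(\sum_v\tau^{|v|}z_v\Big)^\ell
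\ge\Big(\sum_v\tau^{2|v|}\Big)^{\ell/2}\ge\Lambda^{n\ell/2}.
$$
Inequality (\ref{square}) holds for every $\tau$, every $n$ and every even
$J\ge2$. With $J=\ell$ it gives $I_n^{(\ell)}(0)\ge c\Lambda^{n\ell}=cd^n$ for
$n\ge1$.

The series $F(s)=\sum_nd^{-n}I_n(s)$ may be differentiated $\ell-1$ times term
by term. Use Taylor's formula for the terms with $\Lambda^ns\le1$, and the bound
on $I_n^{(\ell-1)}$ for the others. For small $s>0$ this gives
$$
\frac{F^{(\ell-1)}(s)-F^{(\ell-1)}(0)}s
\ge\sum_{n\ge1,\ \Lambda^ns\le1}(c-Cs\Lambda^n)
-\frac Cs\sum_{\Lambda^ns>1}\Lambda^{-n}\ge c'\log\frac1s-C'.
$$
So $F$ is not $C^\ell$ at $s=0$. Since $H(Z)=\log2-(1-1/d)F$, the theorem
follows.
\end{proof}

\begin{cor}\label{sharp}
Let $d\ge2$ and $0<t<1$, and consider all positive analytic families on the
$d$-ary tree with $\tau(\Delta)\equiv t$. All of them have analytic entropy rate
if and only if $dt<1$. All of them have $C^\infty$ entropy rate if and only if
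$dt^2\le1$.
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{sufficient}. If $dt\ge1$, Theorem~\ref{diverge}
gives a nonanalytic example with $\tau\le t$. If $dt^2>1$, Theorem~\ref{rough}
with $\ell$ large gives an example with $\tau\le t$ that is not $C^\infty$. To
make the coefficient equal to $t$, adjoin to $Y$ an independent, unobserved
symmetric binary chain with matrix $\Delta'$. This leaves $Z$ unchanged, while
$\phi(\Delta\otimes\Delta')=\phi(\Delta)\phi(\Delta')$, and $\phi(\Delta')$ can
be any number in $(0,1]$.
\end{proof}

\begin{rem}
Two questions about the binary example remain open. For
$1/d\le\tau\le1/\sqrt d$, we have located a singularity only at $\eps=1/2$, and
we do not know whether there are others in $(0,1)$. For $d\tau^2>1$, we have
treated only the values of $\tau$ in Theorem~\ref{rough}.
\end{rem}

\end{document}
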